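# Submodular Surrogates for $k$-Submodular Interdiction Problems: Exact Limits and Application to Vulnerability Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-submodular interdiction problem ($k$-SIP) of Park and Bansal, an attacker minimizes the optimal value of a defender who maximizes a monotone $k$-submodular function. This optimal value is not submodular in the attack. We ask for the smallest factor within which some submodular function approximates it at every attack. If the defender selects $D$ items in total, the worst-case factor is exactly $D$, for every $k$ and already for unweighted coverage. Hence no submodular surrogate has a better guarantee than the value of the best single remaining item. Without defender budgets, the factor is exactly $k$. For $k=1$ and $n$ items, it is $O(n^{1/3})$, it can be $\Omega((n/\log n)^{1/7})$, and it can be polynomial in $n$ for coverage. The factor $D$ remains tight for the risk-neutral, risk-receptive and robust objectives when the success of attacks is uncertain, but the three separate when the data are uncertain. The lower bounds extend to every monotone way of attributing the defender's value to individual items.

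# 1 Introduction

Park and Bansal [1] study Stackelberg games in which an attacker blocks features or sensor placements, after which a defender maximizes a $k$-submodular function over what remains. They point out that none of their four objectives (deterministic, risk-neutral, distributionally risk-receptive and distributionally robust) is submodular in the attack. This is an obstacle to using submodular cuts.

A small example shows how submodularity is lost. Four sensors cover $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ and $\{2,3\}$, and the defender installs two of them. Blocking the first sensor, the second, or both lowers the optimal coverage from 4 to 3. Since $3+3<4+3$, the objective is not submodular.

This violation is mild, and one might expect all violations to be mild. The same value function can be maximized within a constant factor by greedy methods [4, 5]. It is also exactly submodular when $k=1$ and the defender has no budget. If it were always within a constant factor of a submodular function, the structure of submodular minimization would carry over to interdiction at a constant loss. We therefore ask: *how far from submodular is the objective of a $k$-SIP?* We show that it can be as far as the defender's budget allows, even if we have unlimited time to construct the surrogate.

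## 1.1 Contributions and Organization of the Paper

We call the best approximation factor the *submodularity gap*. To our knowledge, it has not been studied for any $k\ge1$. The worst-case values are as follows, where $D$ is the defender's total budget.

| Setting | Worst-case gap | Theorem |
|---|---|---|
| Deterministic | exactly $D$ | 1 |
| Deterministic, no defender budgets | exactly $k$ | 2 |
| $k=1$, $n$ items, coverage | $\Omega(n^{1/100})$ | 3 |
| $k=1$, $n$ items | $\Omega((n/\log n)^{1/7})$ and $O(n^{1/3})$ | 3, 4 |
| Uncertain attacks, each risk attitude | exactly $D$ | 5 |
| Uncertain data, risk-neutral | exactly $D$ | 1, 6 |
| Uncertain data, robust, $D=1$ | $\Omega(\sqrt n)$ | 6 |
| Uncertain data, risk-receptive, $D=1$ | infinite | 6 |

The main construction works as follows. A sensor that is exchangeable with many others adds almost nothing to a symmetric submodular function. We place each sensor in a large exchangeable family whose other members protrude slightly less from a fixed small core. Repeating this step replaces $D$ disjoint sensors by many sensors that lie almost inside the core. On average, a submodular function loses almost nothing in the process, whereas a defender with only $D$ picks loses nearly a factor $D$.

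Section 2 reviews related work, and Section 3 gives the formulations. Section 4 states the bounds and then proves them. Section 5 presents two applications, and Section 6 concludes.

# 2 Literature Review

## 2.1 Submodularity in Stackelberg Zero-Sum Games

Tanınmış and Sinnl [2] introduced interdiction games with a monotone submodular defender and solved them by branch-and-cut. Park and Bansal [1] added $k$ types and distributional ambiguity. Zhou, Jiang and Shen [3] characterize when the value functions of several network interdiction problems are exactly submodular or supermodular, and report large speedups from the resulting cuts. These works do not measure the distance from submodularity when the property fails.

## 2.2 Pointwise Approximation of Set Functions

Approximation of one class of set functions by another is studied in [6, 7, 8]. The deterministic interdiction objective is a maximum of additive functions. That class is at distance $\sqrt n$ from the submodular functions, up to logarithmic factors [7]. The lower bound does not apply here, because our additive functions all come from a single submodular function.

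If the defender's function is gross substitutes and $k=1$, the objective is exactly submodular [10]. Dobzinski, Feige, Feldman and Paes Leme [9] showed that coverage functions can be a factor $\Omega(\log n/\log\log n)$ away from gross substitutes, and asked for the true factor. Such a separation does not imply any submodularity gap. The converse implication does hold, and Section 5.2 uses it to make their bound polynomial.

## 2.3 Cost Sharing and Other Tools

Our lower bounds use the averaging method that Immorlica, Mahdian and Mirrokni [11] developed for cross-monotonic cost sharing [12]. Theorem 2 is a bounded-degree variant of their vertex cover argument. What is new in Theorems 1 and 3 is the constructions, which make the method work when the only constraint is one cardinality bound.

Theorem 3(b) also uses the truncated rank functions that Balcan and Harvey [13] build from expanders. The peeling step in Theorem 4 follows the universal set cover algorithm of Jia et al. [14].

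# 3 Submodularity Gap of $k$-SIPs: Definitions and Formulations

Let $N=[n]$ be the set of locations, and let $E=[k]\times N$ be the set of type–location pairs. We identify a tuple $\mathbf S=(S_1,\dots,S_k)$ of disjoint subsets of $N$ with the set $\{(q,i):i\in S_q\}$. For $k=1$ we identify $E$ with $N$.

**Definition 1** (Monotone $k$-Submodular Function). *A function $f$ on such tuples is monotone $k$-submodular if the marginal gain of adding a pair at an unused location is nonnegative and does not increase as the tuple grows. We assume $f(\emptyset)=0$.*

For monotone functions, this is equivalent to the usual lattice definition [15].

**Definition 2** (Submodularity Gap). *For $\Phi:2^E\to\mathbb R_+$, let*
$$\Gamma(\Phi)=\inf\{c\ge1:\ g\le\Phi\le cg\ \text{ for some submodular } g:2^E\to\mathbb R\}.$$
*The surrogate $g$ need not be monotone.*

**Definition 3** (Scores). *A score assigns a real number $\phi(e,Y)$ to each $e\in Y\subseteq E$, such that $\phi(e,Y)\le\phi(e,Y')$ whenever $e\in Y'\subseteq Y$. A function of the form $g(Y)=\sum_{e\in Y}\phi(e,Y)$ is called attributable.*

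## 3.1 Objectives without and with Uncertainty

We describe an attack $\mathbf x$ by the set $Y=\{(q,i):x_{q,i}=0\}$ that it leaves open. Complementation preserves submodularity, so this does not affect the gap. The defender has budgets $1\le D_q\le n$, and we put $D=\sum_qD_q$. The deterministic objective is
$$V(Y)=\max\{f(\mathbf S):\ \mathbf S\subseteq Y,\ |S_q|\le D_q\text{ for all }q\}.$$

Under uncertainty, each scenario $\omega$ in a finite set $\Omega$ specifies a function $f^\omega$, with value function $V^\omega$, and a success vector $\xi^\omega\in\{0,1\}^n$. The pairs in $E^\omega=\{(q,i):\xi_i^\omega=0\}$ stay open whatever the attacker does, so the defender obtains $Q_\omega(Y)=V^\omega(Y\cup E^\omega)$. For an ambiguity set $\mathfrak P$, the risk-receptive and robust objectives are
$$\Phi_{\mathrm R}(Y)=\min_{P\in\mathfrak P}\mathbb E_P[Q_\omega(Y)],\qquad \Phi_{\mathrm A}(Y)=\max_{P\in\mathfrak P}\mathbb E_P[Q_\omega(Y)].$$
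The risk-neutral objective $\Phi_{\mathrm N}$ is the case $|\mathfrak P|=1$.

## 3.2 Coverage Instances

In a *coverage instance*, each pair covers a set of customers, and $f(\mathbf S)$ counts the customers covered. This is the sensor model of [1] with unit rewards and arbitrary ranges.

For $k=1$ and at most $n$ customers, it is also the feature selection function $\sum_i\max_{j\in S}w_{i,j}$ of [1], with a $0/1$ matrix $w$ that need not be symmetric. The $k=1$ coverage instances in Theorems 1 and 3(a) have at most $n$ customers.

# 4 Bounds on the Submodularity Gap

We state the deterministic results in Section 4.1 and the results under uncertainty in Section 4.2. The proofs are collected in Section 4.3.

## 4.1 Deterministic $k$-SIP

**Theorem 1.** *Fix $k$ and $D_1,\dots,D_k$. Every instance has $\Gamma(V)\le D$. For every $\epsilon>0$, some coverage instance has $\Gamma(V)\ge D-\epsilon$.*

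When the budgets are removed, the restriction to one type per location still creates a gap.

**Theorem 2.** *Fix $k$, and let $D_q=n$ for all $q$. Every instance has $\Gamma(V)\le k$. For every $\epsilon>0$, some coverage instance has $\Gamma(V)\ge k-\epsilon$.*

The instances behind Theorem 1 are very large. The next two theorems show that the worst-case gap is nevertheless polynomial in $n$.

**Theorem 3.** *Let $k=1$.*

*(a) There are coverage instances with $\Gamma(V)=\Omega(n^{1/100})$.*

*(b) There are instances with $\Gamma(V)=\Omega((n/\log n)^{1/7})$.*

**Theorem 4.** *For $k=1$, every instance satisfies*
$$\Gamma(V)\le\min\{D,\ 3\sqrt{n/D}+\log_2n+1\}=O(n^{1/3}).$$
*For general $k$, we have $\Gamma(V)=O(kn^{1/3})$.*

**Remark 1.** The lower bounds in Theorems 1 and 3 persist if the surrogate only has to be accurate on feasible attacks. For example, take attack budgets $n/10$ and at most one blocked type per location, as in the sensor experiments of [1]. Give each type its own copy of the locations, on which all other types are worthless, and append enough worthless locations. The attacks on useful pairs then form a subcube of feasible attacks, and the proofs apply to that subcube.

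## 4.2 Risk-Neutral, Risk-Receptive and Robust $k$-SIPs

**Theorem 5.** *Fix $k$, the budgets, and $\delta\in[0,1]$. Consider all instances in which $f^\omega=f$ for every $\omega$, and $P(\xi_i=0)\ge\delta$ for every $i\in N$ and $P\in\mathfrak P$. For each $\Phi\in\{\Phi_{\mathrm N},\Phi_{\mathrm R},\Phi_{\mathrm A}\}$,*
$$\frac{D}{1+\delta(D-1)}\ \le\ \sup\Gamma(\Phi)\ \le\ \min\{D,1/\delta\}.$$
*For $\Phi_{\mathrm R}$, the lower bound also holds when $\mathfrak P$ is the moment matching set of all distributions on $\{0,1\}^n$ with failure marginals $\delta$.*

Thus the supremum is exactly $D$ at $\delta=0$, and it tends to $1/\delta$ as $D$ grows. The factor $1/\delta$ is achieved by a constant surrogate. For $0<\delta<1$, the lower bound uses correlated failures.

**Theorem 6.** *If $f^\omega$ may depend on $\omega$, then $\Gamma(\Phi_{\mathrm N})\le\max_\omega\Gamma(V^\omega)\le D$. In contrast, with $k=D=1$ and all attacks successful, $\Gamma(\Phi_{\mathrm A})$ can be at least $\sqrt n/2$ for every square $n$, and $\Gamma(\Phi_{\mathrm R})$ can be infinite.*

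## 4.3 Proofs of Theorems 1–6

We first record some standard facts from cost sharing.

**Lemma 7.**

*(i) A nonnegative submodular function agrees with an attributable function on all nonempty sets.*

*(ii) If $g$ is attributable and $\pi$ maps a subset of $E$ to a set $E'$, then $Y\mapsto g(\pi^{-1}(Y))$ is attributable on $E'$.*

*(iii) Let $g$ have score $\phi$. Suppose $W\subseteq Y$, and $e\in C_e\subseteq Y$ for each $e\in Y\setminus W$. Then*
$$g(Y)\le g(W)+\sum_{e\in Y\setminus W}\phi(e,C_e).\tag{1}$$

*Proof.* (i) Lowering the value at $\emptyset$ to zero preserves submodularity. Fix an order on $E$, and let $\phi(e,Y)$ be the marginal gain of $e$ over its predecessors in $Y$.

(ii) Use the score $\phi'(e',Y)=\sum_{e\in\pi^{-1}(e')}\phi(e,\pi^{-1}(Y))$.

(iii) Use $\phi(e,Y)\le\phi(e,W)$ for $e\in W$, and $\phi(e,Y)\le\phi(e,C_e)$ for the other elements. $\square$

By (i), it suffices in each lower bound to consider an attributable $g$ with $g\le\Phi\le cg$ on nonempty sets, and to bound $c$ from below.

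Now let a finite group act on $E$, and let $\sigma$ be a uniformly random group element. Then $\bar\phi(e,Y)=\mathbb E\,\phi(\sigma e,\sigma Y)$ is an invariant score for $\bar g(Y)=\mathbb E\,g(\sigma Y)$. If the stabilizer of a set $C$ is transitive on $C$, then
$$\bar\phi(e,C)=\bar g(C)/|C|\qquad\text{for all }e\in C.\tag{2}$$

The next lemma is the main construction.

**Lemma 8.** *For every $D\ge1$ and $\eta\in(0,1)$, there are an integer $s$ and a finite customer set $U$ with the following property. Consider the coverage instance with $k=1$ and budget $D$ whose sensors are all $s$-subsets of $U$. It contains nonempty families $Y^+$ and $Y^-$ with*
$$V(Y^+)=Ds,\qquad V(Y^-)\le(1+\eta)s,$$
*such that, for every attributable $g$ and a uniformly random permutation $\sigma$ of $U$,*
$$\mathbb E\,g(\sigma Y^+)\le\mathbb E\,g(\sigma Y^-)+\eta\max_Yg(Y).\tag{3}$$

*Proof.* Choose an integer $a\ge2/\eta$, and put $\theta=a/(a+1)$. Choose $L$ with $D\theta^L\le\eta/2$. Starting from $n_0=D$, define
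$$m_i=\lceil Ln_i/\eta\rceil\ge2,\qquad n_{i+1}=n_im_i\qquad(0\le i<L).$$
Put $K=L+\max_im_i$ and $s=a(a+1)^K$. Let $U$ be the disjoint union of $D$ sets of size $s$ and a *core* $T$ of size $s+s/a$. Say that a sensor $e$ has *level* $i$ if $|e\setminus T|=\theta^is$.

*Claim.* A sensor $e$ of level $i<L$ belongs to a family $C_e$ of $m_i$ sensors such that all other members have level $i+1$, and every permutation of $C_e$ is induced by a permutation of $U$.

To prove the claim, write $m=m_i$. Since $|T\setminus e|\ge s/a$, we can choose $Z\subseteq T\setminus e$ with $|Z|=s/a$. The sets $e\setminus T$, $e\cap T$ and $Z$ have sizes
$$a^{i+1}(a+1)^{K-i},\qquad s-a^{i+1}(a+1)^{K-i},\qquad (a+1)^K.$$
All three sizes are divisible by $(a+1)^{m-1}$. Within each of these sets, label the customers by vectors $(z_2,\dots,z_m)\in\{0,\dots,a\}^{m-1}$, using every vector equally often.

Put $e_1=e$. For $j\ge2$, let $e_j$ consist of the customers of $e\cup Z$ with $z_j\ne0$. Then $|e_j|=\theta(s+s/a)=s$ and $|e_j\setminus T|=\theta|e\setminus T|$, so $e_j$ is a sensor of level $i+1$.

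Under the uniform distribution on $e\cup Z$, the sets $e_1,\dots,e_m$ are independent events of probability $\theta$. In particular, they are distinct. Moreover, the size of a cell of their Venn diagram in $e\cup Z$ depends only on how many of the sets contain it. Any permutation of the sets is therefore realized by bijections between the corresponding cells. This proves the claim.

Let $H_0$ consist of the $D$ disjoint sensors outside $T$, and define
$$H_{i+1}=\bigcup_{e\in H_i}(C_e\setminus\{e\}).$$
Then $H_i$ has at most $n_i$ members, all of level $i$. Put $Y^+=H_0\cup\dots\cup H_L$ and $Y^-=H_L$. Since $H_0\subseteq Y^+$, we have $V(Y^+)=Ds$. Any $D$ members of $Y^-$ cover at most $|T|+D\theta^Ls\le(1+\eta)s$ customers. Finally, (1) and (2) give
$$\bar g(Y^+)-\bar g(Y^-)\le\sum_{i<L}\sum_{e\in H_i}\frac{\bar g(C_e)}{m_i}\le\sum_{i<L}\frac{n_i}{m_i}\max g\le\eta\max g.\qquad\square$$

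**Proof of Theorem 1.** The function $g(Y)=\max_{e\in Y}f(\{e\})$, with $g(\emptyset)=0$, is submodular. Single pairs are feasible, and $f(\mathbf S)\le\sum_{e\in\mathbf S}f(\{e\})$. Hence $g\le V\le Dg$.

For the lower bound with $k=1$, take the instance of Lemma 8. The function $V$ is invariant under permutations of $U$ and is at most $Ds$. If $g\le V\le cg$, then (3) gives
$$Ds/c\le(1+\eta)s+\eta Ds.$$
Letting $\eta\to0$ proves the bound.

For general $k$, use the same sensors as locations, and let every type at location $e$ cover $e$. Then $V([k]\times Y)$ equals the value of $Y$ in the one-type instance with budget $D$. By Lemma 7(ii), $Y\mapsto g([k]\times Y)$ is attributable, so the same argument applies. $\square$

**Proof of Theorem 2.** Let $V_q$ be the value function when only type $q$ may be used, and put $Y_q=\{i:(q,i)\in Y\}$. For arbitrary budgets,
$$\max_qV_q(Y_q)\le V(Y)\le\sum_qV_q(Y_q).$$
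Averaging surrogates for the functions $V_q$ therefore gives
$$\Gamma(V)\le k\max_q\Gamma(V_q).\tag{4}$$
When $D_q=n$, the function $V_q$ is the restriction of $f$ to type $q$, which is submodular. This proves the upper bound.

For the lower bound, let $N=[h]^k$, and let type $q$ at location $b$ cover the single customer $(q,b_q)$. Choose a direction $q$ and an axis-parallel line $\ell\subseteq N$ in that direction, both uniformly at random. Put
$$Y=[k]\times\ell,\qquad W=([k]\setminus\{q\})\times\ell,\qquad C_b=[k]\times\{b\}.$$
Then $V(Y)\ge h$, $V(W)\le k-1$ and $V(C_b)=1$.

For uniform $b\in\ell$, the pair $(q,b)$ is uniform on $E$. Hence $\mathbb E\,\phi((q,b),C_b)=\mathbb E\,g(C_b)/k\le1/k$. Taking expectations in (1) gives $h/c\le k-1+h/k$. Now let $h\to\infty$. $\square$

**Proof of Theorem 3(a).** We prove an inequality on one fixed graph and then take its tensor powers.

*Step 1: the base inequality.* Let $d=160000$. Let $E_0$ be the edge set of the complete graph on $800+2d$ vertices, so that $|E_0|<5.2\cdot10^{10}$. Fix a set $T$ of 800 vertices. Let $W$ consist of all edges meeting $T$, and let $Y$ be $W$ together with a perfect matching of the other $2d$ vertices.

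For a matching edge $e$, let $C_e\subseteq Y$ be the edge set of the clique on $T\cup e$. Write $C$ for any one of these cliques. Since $|C|=\binom{802}{2}>2d$, inequalities (1) and (2) give
$$\mathbb E\,g(\sigma Y)\le\mathbb E\,g(\sigma W)+\tfrac12\,\mathbb E\,g(\sigma C)\tag{5}$$
for every nonnegative attributable $g$ on $E_0$. Here $\sigma$ is a uniformly random vertex permutation.

*Step 2: the product instance.* Let $N=E_0^t$ and $D=d^t$. The sensor $(e_1,\dots,e_t)$ covers the $2^t$ vertex tuples in $e_1\times\dots\times e_t$. Products of matching edges are pairwise disjoint, so $V(Y^t)=(2d)^t$.

Let $g\le V\le cg$. By Lemma 7(ii), $g(Z_1\times\dots\times Z_t)$ is attributable in each factor when the other factors are fixed. We apply (5) to one factor at a time, with independent permutations. Since $V$ is invariant under these permutations,
$$\frac{(2d)^t}{c}\le\sum_{Z_1,\dots,Z_t\in\{W,C\}}2^{-|\{j:\,Z_j=C\}|}\;V(Z_1\times\dots\times Z_t).\tag{6}$$

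*Step 3: a multiplicative bound on $V$.* Let $w_W$ equal 20 on $T$ and 1 elsewhere, and let $w_C\equiv1$. For $Z\in\{W,C\}$, define
$$\kappa(Z)^2=\Big(\sum_{u\in\bigcup Z}w_Z(u)\Big)\cdot\max_{e\in Z}\sum_{u\in e}\frac1{w_Z(u)}.$$
Then $\kappa(W)^2=336000\cdot1.05<594^2$ and $\kappa(C)^2=1604<41^2$.

Let $X$ be the set covered by at most $D$ sensors of $Z_1\times\dots\times Z_t$, and put $w(u)=\prod_jw_{Z_j}(u_j)$. By the Cauchy–Schwarz inequality,
$$|X|^2\le\sum_{u\in X}w(u)\sum_{u\in X}\frac1{w(u)}\le D\prod_j\kappa(Z_j)^2.$$
In the last step, we extend the first sum to $\prod_j(\bigcup Z_j)$ and bound the second sum sensor by sensor.

Since $\sqrt D=400^t$, substitution in (6) yields $800^t/c\le(594+20.5)^t$. Thus $c\ge1.3^t$. As $1.3^{100}>2\cdot10^{11}>|E_0|$, we obtain $c\ge n^{1/100}$. Other values of $n$ are handled by appending worthless locations. $\square$

**Proof of Theorem 3(b).** Let $s\ge3$ be such that $s-1$ is a power of two. Take a projective plane with point set $\Pi$, line set $\Lambda$ and $s$ points on each line. Put
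$$m=|\Pi|=|\Lambda|=s^2-s+1\ge2s,$$
$$\beta=\lceil\log_2(144sm^2)\rceil,\qquad D=2\beta m,\qquad M=48smD.$$

*Step 1: groups with small overlaps.* For each line $\lambda$, partition $[M]$ into groups of size $D$, uniformly and independently at random. Let $\mathcal G$ be the resulting indexed family of $48sm^2$ groups, and let $\lambda(G)$ be the line whose partition contains $G$. We claim that, with positive probability,
$$D|J|-\Big|\bigcup_{G\in J}G\Big|\le\beta|J|\qquad\text{for all }J\subseteq\mathcal G\text{ with }|J|\le4s.\tag{7}$$

Fix $j\le4s$ group indices, and reveal their $jD$ members one at a time. Suppose $z$ members of the current partition have been revealed. The next member repeats an earlier one with conditional probability at most $(jD-z)/(M-z)\le jD/M$. So at least $\beta j$ repeats occur with probability at most
$$\binom{jD}{\beta j}\Big(\frac{jD}{M}\Big)^{\beta j}\le\Big(\frac{3jD^2}{\beta M}\Big)^{\beta j}\le2^{-\beta j}.$$
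The total failure probability is at most $\sum_{j\ge1}(|\mathcal G|2^{-\beta})^j\le1/2$. Fix partitions satisfying (7). In particular, any two groups share at most $2\beta$ members.

*Step 2: the defender's function.* In the set $[M]\times\Pi$, put $F_G=G\times(\Pi\setminus\lambda(G))$ and $F(J)=\bigcup_{G\in J}F_G$. For $X\subseteq[M]\times\Pi$, define
$$\psi(X,J)=\sum_{G\in J}(D-|F_G|)+|X\cup F(J)|.$$
This is a modular function plus a coverage function, so it is jointly submodular in $(X,J)$.

The multiplicity of a point $(b,u)$ among the sets $F_G$, $G\in J$, is at most the multiplicity of $b$ among the groups in $J$. Hence (7) gives $\sum_{G\in J}|F_G|-|F(J)|\le m\beta|J|=D|J|/2$, and so
$$\psi(X,J)\ge D|J|/2+|X\setminus F(J)|\qquad\text{for }|J|\le4s.\tag{8}$$

Following [13], let
$$r(X)=\min\Big\{sD,\ \min_{|J|\le2s}\psi(X,J)\Big\}.$$
Then $r$ is monotone and $0\le r(X)\le|X|$. By (8), the inequality $r(X)\le\psi(X,J)$ holds for all $|J|\le4s$.

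We check that $r$ is submodular. If $r(X)$ or $r(X')$ equals $sD$, the inequality follows from monotonicity and $r\le sD$. Otherwise, take minimizers $J$ and $J'$. Since $|J\cup J'|\le4s$,
$$r(X)+r(X')\ge\psi(X\cup X',J\cup J')+\psi(X\cap X',J\cap J')\ge r(X\cup X')+r(X\cap X').$$

Now let $N=[M]\times\Lambda$, and define
$$f(S)=r\Big(\bigcup_{(b,\lambda)\in S}\{b\}\times\lambda\Big).$$
This function is monotone and submodular, and $n=Mm=O(s^7\log s)$.

*Step 3: the gap.* For a group $G$ with $\lambda=\lambda(G)$, put
$$Y=G\times\Lambda,\qquad W=G\times(\Lambda\setminus\{\lambda\}),\qquad C_b=\{b\}\times\Lambda.$$
These sets have the following values.

- $V(Y)=sD$. The $D$ locations $(b,\lambda)$ with $b\in G$ give the set $X=G\times\lambda$ of size $sD$. It misses $F_G$ and meets every other $F_{G'}$ in at most $2\beta s\le D/2$ points. By (8), $r(X)=sD$.
- $V(W)\le2D$. Every other line meets $\lambda$ in one point, so each location of $W$ contributes one point outside $F_G$. Take $J=\{G\}$ in the definition of $r$.
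- $V(C_b)\le m$, since $r(X)\le|X|$.

Choose $G\in\mathcal G$ and then $b\in G$ uniformly. The location $(b,\lambda(G))$ is uniform on $N$, so $\mathbb E\,\phi((b,\lambda(G)),C_b)=\mathbb E\,g(C_b)/m\le1$. Taking expectations in (1) gives $sD/c\le2D+D$. Therefore $c\ge s/3=\Omega((n/\log n)^{1/7})$. Other values of $n$ are again handled by padding. $\square$

**Proof of Theorem 4.** Let $k=1$. The function $V$ is monotone and subadditive. Repeatedly remove from the remaining locations a nonempty set $W$ that minimizes $V(W)/|W|$, and give each $e\in W$ the price $\mu_e=V(W)/|W|$. A nonempty set $Y$ is still a candidate at the step where it first loses a member. Hence
$$V(Y)\ge|Y|\min_{e\in Y}\mu_e.\tag{9}$$

For $i\in\mathbb Z$, let $N_i=\{e:2^i\le\mu_e<2^{i+1}\}$. Define
$$\Psi(Y,j)=n2^j+\sum_{i\ge j}f(Y\cap N_i),\qquad h(Y)=\inf_{j\in\mathbb Z}\Psi(Y,j).$$
For $j\le j'$, we have
$$\Psi(Y,j)+\Psi(Y',j')\ge\Psi(Y\cup Y',j')+\Psi(Y\cap Y',j).$$
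This follows from submodularity of $f$ for $i\ge j'$, and from monotonicity for $j\le i<j'$. Thus $h$ is submodular.

The set $\{e:\mu_e<2^j\}$ is a union of removed sets. Its value is therefore at most the sum of its prices, which is at most $n2^j$. Subadditivity now gives $V\le h$.

For the reverse bound, let $y=V(Y)$. By (9), every price in $Y$ is at most $y$. If $y=0$, then $h(Y)=0$. Otherwise, choose $j$ with $y/\sqrt{nD}\le2^j<2y/\sqrt{nD}$. By (9), at most $\sqrt{nD}$ members of $Y$ have price at least $2^j$. They lie in at most $\log_2n+1$ of the sets $N_i$. Splitting $Y\cap N_i$ into pieces of size at most $D$ gives $f(Y\cap N_i)\le\lceil|Y\cap N_i|/D\rceil\,y$. Therefore
$$h(Y)\le2y\sqrt{n/D}+\big(\sqrt{n/D}+\log_2n+1\big)y.$$
A scaled copy of $h$ is the required surrogate. Theorem 1 supplies the bound $D$, and (4) gives the statement for general $k$. $\square$

**Proof of Theorem 5.** In the definition of $\Phi$, replace $Q_\omega(Y)$ by $\max_{e\in Y\cup E^\omega}f(\{e\})$, and call the result $g$. Then $g\le\Phi\le Dg$. Moreover, $g$ is a nondecreasing function of $\max_{e\in Y}f(\{e\})$, so it is submodular.

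Next, let $\mathbf S$ attain $V(E)$, and let $w_e$ be the successive marginal gains of its pairs in a fixed order. Diminishing returns give $Q_\omega(Y)\ge\sum_{e\in\mathbf S\cap E^\omega}w_e$. Hence $\delta V(E)\le\Phi\le V(E)$, which proves the bound $1/\delta$.

For the lower bound, take the instance of Theorem 1. Let $\mathfrak P$ consist of the distribution under which all attacks fail with probability $\delta$, and all succeed otherwise. Then $\Phi=\delta Ds+(1-\delta)V$, and (3) yields
$$Ds/c\le\delta Ds+(1-\delta)(1+\eta)s+\eta Ds.$$
Now let $\eta\to0$.

Enlarging $\mathfrak P$ to the moment matching set can only decrease $\Phi_{\mathrm R}$, and it leaves the value $Ds$ at each $\sigma Y^+$ unchanged. The same inequality therefore holds for that set. $\square$

**Proof of Theorem 6.** If each $g^\omega$ approximates $V^\omega$ within a factor $c$, then the submodular function $Y\mapsto\mathbb E_P[g^\omega(Y\cup E^\omega)]$ approximates $\Phi_{\mathrm N}$ within $c$.

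For the two examples, let $\Omega=N$, and let $f^\omega(S)$ equal 1 if $\omega\in S$ and 0 otherwise. Then $\mathbb E_P[Q_\omega(Y)]=P(Y)$.

First let $N=[h]^2$, and let $\mathfrak P$ be the convex hull of the uniform distributions on the rows. Then $h\Phi_{\mathrm A}(Y)$ is the largest number of cells of $Y$ in one row. This is the standard example of a maximum of additive functions that is far from submodular (cf. [7]), and we include the argument.

Let $g\le h\Phi_{\mathrm A}\le cg$. Choose a row uniformly, and let $W$ contain an independent uniform cell of every other row. Let $Y$ be $W$ together with the chosen row, and put $C_e=W\cup\{e\}$. For $e$ uniform in the chosen row, $C_e$ is a uniform transversal and $e$ is a uniform member of it. Thus $\mathbb E\,\phi(e,C_e)\le1/h$, and (1) gives $h/c\le2$.

Finally, let $N=\{1,2\}$, and let $\mathfrak P$ contain all distributions. Then $\Phi_{\mathrm R}(N)=1$, while $\Phi_{\mathrm R}$ vanishes on proper subsets. A surrogate must also vanish on proper subsets, and submodularity then forces $g(N)\le0$. $\square$

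# 5 Applications

## 5.1 Vulnerability Scores for Features and Sensors

One purpose of the models in [1] is to identify the items on which the defender depends most. A natural next step is to divide the defender's value among the open items, in such a way that blocking some items never lowers the share of a survivor. These are exactly the scores of Definition 3.

**Corollary 9.** *For every $D$ and $\epsilon>0$, there is a coverage instance with $k=1$ and budget $D$ with the following property. Any score whose total never exceeds $V$ accounts for at most a fraction $1/D+\epsilon$ of $V$ after some attack.*

*Proof.* By (3), some permutation $\sigma$ has $g(\sigma Y^+)\le(1+\eta+\eta D)s$, whereas $V(\sigma Y^+)=Ds$. Take $\eta$ small enough. $\square$

The fraction $1/D$ is always achievable: give the best open item its singleton value, breaking ties in a fixed order, and give every other item zero.

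## 5.2 Gross Substitutes Surrogates for the Defender

One could instead try to replace the defender's function by a gross substitutes valuation, for which the interdiction objective is exactly submodular. Our bounds limit this approach too.

**Corollary 10.** *For every $D$ and $\epsilon>0$, some coverage function cannot be approximated within a factor $D-\epsilon$ by a gross substitutes valuation, even on the sets of size at most $D$. On $n$ items, some coverage functions require a factor $\Omega(n^{1/100})$.*

*Proof.* Bing, Lehmann and Milgrom [10] proved that if $h$ is gross substitutes, then so is $h_D(Y)=\max\{h(S):S\subseteq Y,\ |S|\le D\}$. In particular, $h_D$ is submodular. If $h\le f\le ch$ on sets of size at most $D$, then $h_D\le V\le ch_D$, so $c\ge\Gamma(V)$. Apply Theorems 1 and 3(a). $\square$

For coverage functions, this improves the $\Omega(\log n/\log\log n)$ bound of [9] to a polynomial one.

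# 6 Conclusion

Diminishing returns for the defender do not make the attacker's objective even approximately submodular. The worst-case gap equals the defender's total budget, and without budgets it equals the number of types. In the worst case, cuts derived from a single submodular minorant therefore underestimate some attack by nearly that factor. The valid inequalities of [1], by contrast, are tight at the attack that generates them.

Two questions remain open. We have not determined the exponent of the gap in $n$, which lies between $1/7$ and $1/3$ for $k=1$. We also do not know whether the gap is bounded for disk-shaped sensors in the plane.

# References

1. S. Park, M. Bansal. $k$-Submodular interdiction problems under distributional risk-receptiveness and robustness: Application to machine learning. arXiv:2406.13023, 2024.
2. K. Tanınmış, M. Sinnl. A branch-and-cut algorithm for submodular interdiction games. *INFORMS Journal on Computing*, 2022.
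3. B. Zhou, R. Jiang, S. Shen. Supermodularity and submodularity in network interdiction. arXiv:2606.10345, 2026.
4. E. Balkanski, A. Krause, B. Mirzasoleiman, Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. *ICML*, 2016.
5. S. Stan, M. Zadimoghaddam, A. Krause, A. Karbasi. Probabilistic submodular maximization in sub-linear time. *ICML*, 2017.
6. M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
7. A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. *SODA*, 2012.
8. N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.
9. S. Dobzinski, U. Feige, M. Feldman, R. Paes Leme. Are gross substitutes a substitute for submodular valuations? arXiv:2102.13343, 2021.
10. M. Bing, D. Lehmann, P. Milgrom. Presentation and structure of substitutes valuations. *ACM EC*, 2004.
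11. N. Immorlica, M. Mahdian, V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 2008.
12. H. Moulin, S. Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 2001.
13. M.-F. Balcan, N. Harvey. Submodular functions: Learnability, structure, and optimization. arXiv:1008.2159, 2010.
14. L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.
15. J. Ward, S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Transactions on Algorithms*, 2016.
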